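# The Cost of Never Doing Worse than Random Guessing in the Two-Armed Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulkarni and Lugosi showed that random guessing is minimax for the two-armed bandit problem when regret is measured relative to the gap $\Delta$ between the means. We ask whether a rule can be minimax, or nearly so, and still learn. Call a rule $\epsilon$-safe if its regret never exceeds $1+\epsilon$ times that of random guessing. For every tail condition that is at least as strong as a bound on the second moment, we determine up to universal constants the time an $\epsilon$-safe rule needs to halve the regret of random guessing. The time is of order $\Delta^{-2}\log(1/\epsilon)$ under a second moment bound, and of order $\Delta^{-2}+\Delta^{-1}\sqrt{\log(1/\epsilon)}$ for sub-Gaussian rewards. For $\epsilon=0$ it is finite if and only if the condition forces the rewards to be bounded. The upper bound is attained by a single rule that knows neither the gap nor the horizon and has logarithmic regret.

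**Key Words:** two-armed bandit, random guessing, minimax, admissibility, lower bound, unbiased test

## 1 Introduction

In the two-armed bandit problem [14], a player repeatedly chooses between two arms whose reward distributions $P_1$ and $P_2$ are unknown. If the means differ by $\Delta$, the regret $R_n$ is $\Delta$ times the expected number of pulls of the worse arm in $n$ rounds. Tossing a fair coin in every round gives regret $n\Delta/2$, while good rules have regret of order $\log n$ on each fixed configuration [11]. Nevertheless, Kulkarni and Lugosi [10] showed that over a rich enough family of configurations, no rule has a worst-case ratio $R_n/(n\Delta/2)$ below one. The minimax value is thus attained by a rule that learns nothing. Can it also be attained, exactly or within a factor $1+\epsilon$, by a rule that learns? If so, how soon does such a rule gain anything?

We answer both questions for nonparametric classes defined by a tail condition. If the class allows unbounded rewards, however light the tails, then every minimax rule has exactly the regret of random guessing (Theorem 1). In particular, for sub-Gaussian rewards, a rule that beats random guessing on one configuration loses to it on another at the same time $n$. Our main results are a finite-time lower bound for rules within a factor $1+\epsilon$ of minimax (Theorem 2) and a rule that matches it (Theorem 3). The learning time is governed by a logarithmic integral of the tail condition, and its form changes at exponential tails.

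The closest earlier result is due to Garivier, Ménard and Stoltz [7, Theorem 2]. They call a rule *smarter than the uniform strategy* if, in our terms, it is minimax at all times. For such rules and two arms they prove
$$R_n\ge \frac{n\Delta}{2}\left(1-\sqrt{2n\,\mathcal K_{\inf}}\right),$$
where $\mathcal K_{\inf}$ is the least Kullback-Leibler divergence needed to make the worse arm optimal. The same hypothesis is used in [2, Appendix A.6]. In all of our classes $\mathcal K_{\inf}\ge\Delta^2/4$, so this bound is void after $2/\Delta^2$ rounds. We show that for unbounded rewards the linear phase never ends under this hypothesis, and we find its length when the hypothesis is relaxed.

For bounded payoffs, rules that always improve on chance are known from the theory of expedient learning [3]. In hypothesis testing, the obstruction caused by unbounded observations goes back to Bahadur and Savage [1] and to Hoeffding's theorem on bounded completeness [8], and Theorem 1 is a short adaptation of their ideas. McCormack [13] studies exactly unbiased tests on finite alphabets through their power polynomials. Kamath et al. [9] study a trade-off between bias and accuracy in private mean estimation. We know of no earlier counterpart of Theorems 2 and 3, either for bandits or for tests.

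## 2 Formulation and Bounds

Fix a nondecreasing function $w:[0,\infty)\to[0,\infty]$ with $w(1/2)\le1$, and define
$$\Psi(P)=\int x^2e^{w(|x|)}\,dP(x),\qquad \mathcal P=\{P:\Psi(P)\le 1\}.$$
The class $\mathcal P$ is convex and invariant under $x\mapsto-x$. Its members have second moment at most one. It contains the point masses $\delta_x$ with $|x|\le 1/2$.

A configuration is a pair $\Theta=(P_1,P_2)\in\mathcal P^2$, with means $m_1,m_2$ and gap $\Delta=|m_1-m_2|$. An allocation rule chooses each arm as a measurable function of the past and of independent randomization. If $T_i$ is the number of pulls of arm $i$ up to time $n$, then
$$R_n(\Theta)=\frac{n\Delta}{2}\bigl(1-\operatorname{sgn}(m_1-m_2)\,g(P_1,P_2)\bigr),\qquad g(P_1,P_2)=\frac{E[T_1-T_2]}{n}.$$
By drawing the first $n$ rewards of each arm in advance, we see that
$$g(P_1,P_2)=\int f\,dP_1^n\,dP_2^n \tag{1}$$
for a function $f:\mathbb R^{2n}\to[-1,1]$ that depends only on the rule.

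For $0\le\epsilon<1$, a rule is **$\epsilon$-safe at time $n$** if
$$R_n(\Theta)\le(1+\epsilon)\frac{n\Delta}{2}\qquad\text{for all }\Theta\in\mathcal P^2 .$$
Such a rule satisfies
$$|g(P_1,P_2)|\le\epsilon\qquad\text{whenever }P_1,P_2\in\mathcal P\text{ have equal means.} \tag{2}$$
Indeed, mix one arm with $\delta_{1/2}$ and the other with $\delta_{-1/2}$, in either order, and let the common mixing weight tend to zero.

**Theorem 1** *Suppose that $w$ is finite everywhere. If a rule is $0$-safe at time $n$, then $E[T_1]=E[T_2]=n/2$ for every pair of reward distributions.*

To state the quantitative bounds, introduce, for an integer $k\ge1$ and a real $b>0$,
$$H(k,b)=\sum_{r=1}^k\Bigl(1+w\Bigl(\frac{bk}{r}\Bigr)\Bigr).$$
This is nondecreasing in both arguments. For every integer $A\ge1$,
$$A\,H(k,b)\le H(Ak,b),\qquad H(k,Ab)\le H(Ak,b). \tag{3}$$
The first inequality follows by grouping the terms of $H(Ak,b)$ in blocks of $A$, and the second by keeping its first $k$ terms. Define
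$$K(\epsilon,\Delta)=\min\{k\ge1: H(k,1/\Delta)\ge\log(1/\epsilon)\},\qquad N(\epsilon,\Delta)=\frac{K(\epsilon,\Delta)}{\Delta^2},$$
with $\log(1/0)=\min\emptyset=\infty$. Thus $N$ is infinite exactly when $\epsilon=0$ and $w$ is finite everywhere. For $k=n\Delta^2$, the quantity $H(k,1/\Delta)$ is a Riemann sum for
$$n\Delta\int_{1/\Delta}^{n\Delta}\frac{1+w(x)}{x^2}\,dx .$$

**Theorem 2** *Let $\Theta=(P_1,P_2)$ be a configuration with $\Delta>0$, and let $P_1'$ be a distribution with mean $m_2$ and $\Psi(P_1')\le3/4$. Let $I\in[\Delta^2,\Delta]$ be an upper bound on the Kullback-Leibler divergence of $P_1$ from $P_1'$. Then for every integer $A\ge2$ and every rule that is $\epsilon$-safe at time $n$,*
$$R_n(\Theta)\ge\frac{n\Delta}{2}\left(1-\frac1A-\epsilon\exp H\Bigl(2^{13}A^2\lceil nI\rceil,\frac{\Delta}{I}\Bigr)\right),$$
*provided that this value of $H$ is finite.*

**Theorem 3** *Suppose that $\epsilon>0$, or that $w$ takes the value $\infty$. There is a rule, depending only on $w$ and $\epsilon$, that is $\epsilon$-safe at all times and satisfies*
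$$R_n(\Theta)\le C\,\Delta\,N(\epsilon,\Delta)\,\log\Bigl(2+\frac{n}{N(\epsilon,\Delta)}\Bigr)$$
*for all $n$ and all configurations with $\Delta>0$. Here $C$ is a universal constant.*

Together, Theorems 2 and 3 identify $N(\epsilon,\Delta)$ as the time needed to make a significant gain over random guessing. Let $\Theta_\Delta$ be a configuration in which arm 1 pays $\pm1/2$ with probabilities $1/2\pm\Delta$, and arm 2 has any distribution in $\mathcal P$ with mean zero.

**Corollary 1** *There are universal constants $c_1,c_2>0$ such that the following hold for every $w$, every $0\le\epsilon\le1/16$ and every $0<\Delta\le1/4$.*

*(a) If $n\le c_1N(\epsilon,\Delta)$, then every rule that is $\epsilon$-safe at time $n$ has $R_n(\Theta_\Delta)\ge n\Delta/4$.*

*(b) If $n\ge c_2N(\epsilon,\Delta)$, then the rule of Theorem 3 has $R_n(\Theta)<n\Delta/4$ for every configuration with gap $\Delta$.*

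**Proof.** Part (b) holds because $\log(2+x)/x\to0$ as $x\to\infty$. For (a), take $c_1=2^{-25}$ and let $P_1'$ be uniform on $\{\pm1/2\}$. Then $\Psi(P_1')\le e/4$, and we may take $I=4\Delta^2$, which is the $\chi^2$-divergence.

If $n\Delta^2\le1/64$, then (1), (2) and Pinsker's inequality give $|g(P_1,P_2)|\le\epsilon+\sqrt{2nI}\le1/2$.

Otherwise $\lceil nI\rceil<68n\Delta^2$, so $k=2^{17}\lceil nI\rceil$ satisfies $2k<K(\epsilon,\Delta)$. By (3),
$$2H(k,\Delta/I)\le H(2k,1/\Delta)<\log(1/\epsilon).$$
Hence $H(k,\Delta/I)$ is finite and $\epsilon\exp H(k,\Delta/I)\le\sqrt\epsilon\le1/4$. Now apply Theorem 2 with $A=4$. □

**Example.** Write $L=\log(1/\epsilon)$. For $w(x)=(p-2)\log^+x$ with $p>2$, we have $H(k,1/\Delta)\asymp k\log(1/\Delta)$. For $w(x)=x^\alpha$, we have $H(k,1/\Delta)=k+(k/\Delta)^\alpha\sum_{r\le k}r^{-\alpha}$. In the range of Corollary 1 this gives the following orders, with constants depending only on $p$ or $\alpha$.

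| Rewards | $w(x)$ | $N(\epsilon,\Delta)$ |
|---|---|---|
| second moment | $0$ | $L/\Delta^2$ |
| $p$-th moment, $p>2$ | $(p-2)\log^+x$ | $\Delta^{-2}+L/(\Delta^2\log(1/\Delta))$ |
| stretched exponential tails | $x^\alpha$, $0<\alpha<1$ | $\Delta^{-2}+L/\Delta^{2-\alpha}$ |
| exponential tails | $x$ | $\Delta^{-2}+L/(\Delta\log(2+\Delta L))$ |
| lighter tails | $x^\alpha$, $\alpha>1$ | $\Delta^{-2}+L^{1/\alpha}/\Delta$ |

The case $\alpha=2$ is the sub-Gaussian one: $\mathcal P$ and the class of $1$-sub-Gaussian distributions with means in $[-1,1]$ each contain a rescaled copy of the other.

**Example.** Let $B\ge1$, and let $w$ be zero on $[0,B]$ and infinite beyond $B$. Then $N(0,\Delta)\asymp\Delta^{-2}+B/\Delta$. For bounded rewards, Theorem 3 therefore gives an exactly minimax rule with logarithmic regret. By Corollary 1, no exactly minimax rule avoids the delay $B/\Delta$, even when all the rewards it actually sees are $\pm1/2$.

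**Remark.** The obvious way to be $\epsilon$-safe is to guess at random until the better arm has been identified with error probability $\epsilon$. This takes time of order $L/\Delta^2$ even for Bernoulli arms [12]. The table shows that this is optimal under a second moment bound, and that it can be improved in each of the other cases.

**Remark.** We have not tried to optimize constants. Also, it is the learning time that is determined here. We do not claim that the logarithm in Theorem 3 has to multiply all of $N(\epsilon,\Delta)$.

## 3 An Extrapolation Lemma and a Nearly Unbiased Test

The lower bound transfers (2) to distributions outside $\mathcal P$ by repeated extrapolation. A single step is classical approximation theory (see, e.g., [15]).

**Lemma 1** *Let $0<\theta<1$ and let $d\ge1$ be an integer. For a polynomial $p$, let $\mathcal Lp$ be the value at $1$ of the polynomial of degree at most $d$ that agrees with $p$ at the points $t_i=i\theta/d$, $0\le i\le d$. Then*
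$$|\mathcal Lp|\le\Bigl(\frac{2e}{\theta}\Bigr)^d\max_{[0,\theta]}|p|,\qquad |p(1)-\mathcal Lp|\le\frac{3^{-d}}2\max_{|z|\le3}|p(z)| .$$

**Proof.** The absolute values of the coefficients in Lagrange's formula sum to at most
$$\Bigl(\frac d\theta\Bigr)^d\sum_{i=0}^d\frac1{i!\,(d-i)!}=\frac{(2d/\theta)^d}{d!}\le\Bigl(\frac{2e}\theta\Bigr)^d .$$
The residue theorem gives Hermite's formula
$$p(1)-\mathcal Lp=\frac1{2\pi \mathrm i}\oint_{|z|=3}\frac{p(z)}{z-1}\prod_{i=0}^d\frac{1-t_i}{z-t_i}\,dz .$$
On the contour, $|z-1|\ge2$ and each factor of the product has modulus at most $1/3$. □

The upper bound rests on a test for the sign of a mean. The test is almost never worse than a coin toss, in the sense of (i) below, even though its error probability need not be very small.

**Lemma 2** *Let $0<\eta\le1$, let $k$ and $M$ be positive integers with $M$ odd, and let $n\ge2^{17}Mk/\eta^2$. There is a measurable $F:\mathbb R^{2n}\to[-1,1]$ with the following properties when it is evaluated on $2n$ independent draws from any $P\in\mathcal P$ with mean $\mu\neq0$.*

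*(i) $\operatorname{sgn}(\mu)\,E[F]\ge-\exp(-H(k,1/\eta))$.*

*(ii) If $|\mu|\ge\eta$, then $\operatorname{sgn}(\mu)\,E[F]\ge1-6e^{-M}$.*

We arrange that $E[F]$ is a nonnegative multiple of a product of powers of truncated means, with all exponents even except the one at the highest truncation level. If the sign of this product is wrong, then all of its factors are small at once. The building blocks are products of the kind used in testing by betting [16] and the flat polynomials used by Daubechies [5].

**Proof.** *Step 1: truncations.* Choose $J$ with $2^J\le k<2^{J+1}$. For $0\le j\le J$ put
$$d_j=M2^j,\qquad B_j=\frac{512\,k}{2^j\eta},\qquad h_j(x)=x\,1_{\{|x|\le B_j\}},\qquad\mu_j=\int h_j\,dP .$$
Let $d=\sum_jd_j$, so that $d\le2Mk\le n$. Since $\Psi(P)\le1$,
$$|\mu-\mu_j|\le\frac{e^{-w(B_j)}}{B_j}\le\frac{\eta}{512}\,e^{-w(B_j)}. \tag{4}$$
For $\ell$ in the box $\prod_j[0,2d_j]$, write $|\ell|=\sum_j\ell_j$ and
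$$\xi_\ell(x)=\frac{16}{n\eta}\sum_j\ell_jh_j(x).$$
This function is odd and vanishes for $|x|>B_0$. If $j$ is the largest index with $|x|\le B_j$, the sum has modulus at most $4M2^jB_j=2^{11}Mk/\eta$. Therefore $|\xi_\ell|\le1/4$ everywhere.

*Step 2: coefficients.* For an integer $r\ge 1$, let
$$q_r(z)=(1-z)^r\sum_{i=0}^{r-1}\binom{r-1+i}{i}z^i .$$
The sum is a Taylor polynomial of $(1-z)^{-r}$, and its coefficients are positive with total at most $4^r$. Hence $q_r-1$ involves only the powers $z^r,\dots,z^{2r-1}$, with integer coefficients whose absolute values total at most $8^r$.

Expand $\prod_jq_{d_j}(z_j)=\sum_\ell c_\ell z^\ell$. Then $c_0=1$. With $t=(8e^{-4})^M\le e^{-M}/2$,
$$\rho:=\sum_{\ell\ne0}|c_\ell|e^{-4|\ell|}\le\prod_j\bigl(1+t^{2^j}\bigr)-1\le\frac t{1-t}\le e^{-M}.$$

*Step 3: the test.* Let $v(t)=(1-t)(1+2t)$. For $\mathbf x,\mathbf y\in\mathbb R^n$ define the positive functions
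$$W_\ell(\mathbf x)=\prod_{i=1}^n(1-\xi_\ell(x_i)),\qquad V_\ell(\mathbf y)=\prod_{i=1}^nv(\xi_\ell(y_i)).$$
Let $\mathcal E$ be the set of $\mathbf y$ such that $V_\ell(\mathbf y)\ge e^{4|\ell|}$ for all $\ell\neq0$ with $c_\ell\ne0$. Since $v(t)v(-t)\le1$ for $|t|\le1/4$, the sets $\mathcal E$ and $-\mathcal E$ are disjoint.

Let $\langle\cdot\rangle$ denote the average over the $2^n$ ways of exchanging, or not exchanging, each $x_i$ with $y_i$. This operation preserves expectations. For $|s|,|t|\le1/4$, the inequality of arithmetic and geometric means gives
$$\tfrac12\bigl[(1-s)v(t)+(1-t)v(s)\bigr]=(1-s)(1-t)(1+s+t)\le1 .$$
Thus $\langle W_\ell(\mathbf x)V_\ell(\mathbf y)\rangle\le1$ at every point. Define
$$F^+(\mathbf x,\mathbf y)=\Bigl\langle1_{\mathcal E}(\mathbf y)\sum_\ell c_\ell W_\ell(\mathbf x)\Bigr\rangle .$$
Using $1_{\mathcal E}\le e^{-4|\ell|}V_\ell$ in each term with $\ell\ne0$, we obtain the pointwise bound
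$$\bigl|F^+-\langle1_{\mathcal E}(\mathbf y)\rangle\bigr|\le\rho . \tag{5}$$
Consequently
$$F(\mathbf x,\mathbf y)=\frac{F^+(\mathbf x,\mathbf y)-F^+(-\mathbf x,-\mathbf y)}{1+2\rho}$$
takes values in $[-1,1]$. As $F$ is odd, we may assume from now on that $\mu>0$.

*Step 4: proof of (ii).* Suppose $\mu\ge\eta$. By (4), $nE[\xi_\ell]\ge15|\ell|$. Since $P$ has second moment at most one and $|\ell|\le4Mk$,
$$nE[\xi_\ell^2]\le\frac{256\,|\ell|^2}{n\eta^2}\le\frac{|\ell|}{128}.$$
For $|t|\le1/4$,
$$\frac1{v(t)}=1-t+\frac{3t^2-2t^3}{v(t)}\le1-t+6t^2 .$$
Hence $E[1/V_\ell]\le e^{-8|\ell|}$. Markov's inequality and a union bound give $P^n(\mathcal E^c)\le\rho$, because each nonzero $c_\ell$ has modulus at least one. By disjointness, $P^n(-\mathcal E)\le\rho$ as well. Now (5) yields
$$E[F]\ge\frac{1-4\rho}{1+2\rho}\ge1-6\rho .$$

*Step 5: proof of (i).* By independence, $E[F^+]=P^n(\mathcal E)\,a$, where
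$$a=\sum_\ell c_\ell\,\varphi(\ell),\qquad\varphi(\ell)=(1-E[\xi_\ell])^n=\Bigl(1-\frac{16}{n\eta}\sum_j\ell_j\mu_j\Bigr)^n .$$
If $\tau_j$ is the unit shift in coordinate $j$, then $a=\bigl[\prod_jq_{d_j}(\tau_j)\varphi\bigr](0)$. The operator $1-\tau_j$ is $-\partial_j$ followed by an average of shifts. The remaining factor of $q_{d_j}(\tau_j)$ is a positive combination of shifts. Therefore
$$a=\frac{n!}{(n-d)!}\,\prod_j\Bigl(\frac{16\mu_j}{n\eta}\Bigr)^{d_j}\int(1-E[\xi_\ell])^{n-d}\,d\nu(\ell) \tag{6}$$
for a positive measure $\nu$ on $\prod_j[0,2d_j]$ of mass at most $4^d$. The integrand is positive, $d_0$ is odd, and the other $d_j$ are even. So $a\mu_0\ge0$, and $a=0$ if $\mu_0=0$.

Let $a'$ be given by (6) with each $\mu_j$ replaced by $-\mu_j$. Then
$$(1+2\rho)E[F]=P^n(\mathcal E)\,a-P^n(-\mathcal E)\,a' .$$
If $\mu_0\ge0$, this is nonnegative and (i) holds.

If $\mu_0<0<\mu$, then $\mu\le|\mu-\mu_0|$. So (4) gives $|\mu_j|\le(\eta/256)e^{-w(B_j)}$ for every $j$, and hence $|E[\xi_\ell]|\le d/(8n)$. By (6), both $|a|$ and $|a'|$ are at most
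$$4^de^{d/8}\prod_j\Bigl(\frac{e^{-w(B_j)}}{16}\Bigr)^{d_j}\le\exp\Bigl(-\sum_j2^j\bigl(1+w(B_j)\bigr)\Bigr)\le e^{-H(k,1/\eta)} .$$
The last step uses $k/(r\eta)\le B_j$ for $2^j\le r<2^{j+1}$. Since $P^n(\mathcal E)+P^n(-\mathcal E)\le1$, (i) follows. □

## 4 Proofs of Theorems 1, 2 and 3

Write $\|\cdot\|$ for the total variation norm of a complex measure, so that probability measures have norm one.

**Proof of Theorem 1.** By (1), $g$ is continuous in total variation. It therefore suffices to show that $g(P_1,P_2)=0$ for compactly supported $P_1,P_2$, not necessarily in $\mathcal P$. By symmetry assume $m_1\ge m_2$.

For large $B$, let $u=\Delta/(B+m_1)$ and $Q=(1-u)P_1+u\delta_{-B}$, so that $Q$ has mean $m_2$. The distributions
$$(1-s)\delta_0+sQ\qquad\text{and}\qquad(1-s)\delta_0+sP_2$$
have equal means. Since $w$ is finite, they belong to $\mathcal P$ for all small $s\ge0$. The value of $g$ at this pair is a polynomial in $s$, which vanishes for small $s$ by (2), and hence at $s=1$. Thus $g(Q,P_2)=0$, and $|g(P_1,P_2)|\le2nu$. Let $B\to\infty$. □

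**Proof of Theorem 2.** As above, we move the mean of $P_1$ to $m_2$ by an atom so remote that it is unlikely to be observed. To obtain a sharp bound, we reach this distribution through a chain of atoms at geometrically spaced distances. At each link we interpolate with a degree matched to the growth of the function in the complex plane, as in stable extrapolation [6]. The remote atoms, which are the most costly in $\Psi$, need the lowest degrees.

*Step 1: the chain.* Fix $P_2$ and write $g(Q)=g(Q,P_2)$. Formula (1) defines $g(Q)$ for every complex measure $Q$, and $|g(Q)|\le\|Q\|^n$.

Let $b=\Delta/I$, so that $1\le b\le1/\Delta$. Let $J$ be the smallest integer with $4^J\ge128A\lceil nI\rceil$. For $0\le j\le J$ put
$$B_j=b\,4^{J-j},\qquad u_j=\frac{\Delta}{B_j}=I\,4^{j-J},\qquad d_j=A4^j,\qquad\theta_j=\frac{e^{-w(2B_j)}}{32}.$$
The finiteness assumption gives $\theta_j>0$. The choice of $J$ gives
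$$128\,nu_j\le4^j/A. \tag{7}$$

Let $x_j=-2B_j\operatorname{sgn}(m_1-m_2)$, and let $Q_j$ be the mixture of $P_1$ and $\delta_{x_j}$ that has mean $m_2$. Since $|m_1|\le1\le B_j$, the mixing weight of $\delta_{x_j}$ is $\Delta/|m_1-x_j|\le u_j\le1$. Put $Q_{J+1}=P_1'$. For complex $s_0,\dots,s_J$ define
$$S_0=Q_0,\qquad S_{j+1}=(1-s_j)Q_{j+1}+s_jS_j,\qquad G_j=g(S_j).$$
Then $G_{j+1}$ is a polynomial in $s_0,\dots,s_j$ that equals $G_j$ at $s_j=1$. Also,
$$|g(P_1)-G_0|\le2nu_0\le\frac1{64A}. \tag{8}$$
Let $\mathcal L_j$ be the functional of Lemma 1 with parameters $\theta_j$ and $d_j$, acting on the variable $s_j$.

*Step 2: growth on a polydisc.* Suppose that $|s_i|\le3$ for all $i$. We claim that $\|S_j-P_1\|\le32u_j$ for $j\le J$. This is clear for $j=0$, and inductively
$$\|S_{j+1}-P_1\|\le4\cdot2u_{j+1}+3\cdot32u_j=32u_{j+1}\qquad(j<J).$$
Hence $\|S_{j+1}\|\le1+128u_j$ for $j<J$.

The same bound holds for $j=J$. Let $\bar P=(P_1+P_1')/2$ and $h=d(P_1-P_1')/d\bar P$. Then $\int h\,d\bar P=0$ and
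$$\int h^2\,d\bar P\le4\int\Bigl(\sqrt{dP_1}-\sqrt{dP_1'}\Bigr)^2\le4I .$$
By the Cauchy-Schwarz inequality,
$$\|(1-s_J)P_1'+s_JP_1\|=\int\bigl|1+(s_J-\tfrac12)h\bigr|\,d\bar P\le\sqrt{1+49I}\le1+25I .$$
Adding $s_J(S_J-P_1)$ and using $u_J=I$, we get $\|S_{J+1}\|\le1+121u_J$. By (7), we conclude that on the polydisc
$$|G_{j+1}|\le\exp(4^j/A),\qquad0\le j\le J. \tag{9}$$

*Step 3: the extrapolation error.* We have the telescoping identity
$$G_0-\mathcal L_0\cdots\mathcal L_JG_{J+1}=\sum_{j=0}^J\mathcal L_0\cdots\mathcal L_{j-1}\bigl(G_j-\mathcal L_jG_{j+1}\bigr).$$
By Lemma 1 and (9), the $j$-th difference is at most $\frac123^{-d_j}\exp(4^j/A)$ in modulus on the polydisc. By Lemma 1 again, $\mathcal L_i$ has norm at most $1+\frac123^{-d_i}$ with respect to the maximum over $|s_i|\le3$, and the product of these bounds is less than $2$. Since $3^{-A}e^{1/A}\le2^{-A}$ for $A\ge2$,
$$|G_0-\mathcal L_0\cdots\mathcal L_JG_{J+1}|\le\sum_{j\ge0}2^{-A4^j}\le\frac1{2^A-1}\le\frac2{3A}. \tag{10}$$

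*Step 4: the interpolation points.* Suppose now that $s_j\in[0,\theta_j]$ for all $j$. Then $S_{J+1}$ is a mixture of $Q_0,\dots,Q_{J+1}$, so it has mean $m_2$. For $j\le J$, the weight of $Q_j$ is at most
$$s_j\cdots s_J\le32^{-(J-j+1)}e^{-w(2B_j)}.$$
Since $\Delta b\le1$,
$$\Psi(Q_j)\le1+4\Delta B_je^{w(2B_j)}\le1+4^{J-j+1}e^{w(2B_j)} .$$
It follows that $\Psi(S_{J+1})\le\frac34+\frac1{31}+\frac17<1$. So $S_{J+1}\in\mathcal P$, and $|G_{J+1}|\le\epsilon$ by (2). Applying Lemma 1 in each variable, and using $\log(64e)<6$,
$$|\mathcal L_0\cdots\mathcal L_JG_{J+1}|\le\epsilon\prod_j\Bigl(\frac{2e}{\theta_j}\Bigr)^{d_j}\le\epsilon\exp\Bigl(6A\sum_j4^j\bigl(1+w(2B_j)\bigr)\Bigr). \tag{11}$$
The interval $(4^{j-1},4^j]$ contains at least $\frac34\cdot4^j$ integers $r$, and each of them satisfies $2\cdot4^Jb/r\ge2B_j$. By (3) and the bound $4^J\le512A\lceil nI\rceil$, the exponent in (11) is therefore at most
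$$8A\,H(2\cdot4^J,b)\le H(16A\,4^J,b)\le H(2^{13}A^2\lceil nI\rceil,b).$$
Combining (8), (10) and (11),
$$|g(P_1)|\le\frac1A+\epsilon\exp H(2^{13}A^2\lceil nI\rceil,b),$$
which proves the theorem. □

**Proof of Theorem 3.** We drop $\epsilon$ from the notation, and $C$ denotes universal constants that may change from line to line. The function $K(\eta)$ is nondecreasing, and $K(2\eta)\le2K(\eta)$ by (3). Hence
$$N(2\eta)\le\tfrac12N(\eta),\qquad N(\eta)\le(\Delta/\eta)^2N(\Delta)\quad\text{for }\eta\le\Delta. \tag{12}$$

*Step 1: the rule.* In a *guessing round*, pull a uniformly random arm. Record the reward if the arm is 1, and minus the reward if it is 2. The recorded values are independent, with a common distribution in $\mathcal P$ whose mean is $\mu=(m_1-m_2)/2$.

Stage $s=1,2,\dots$ starts with $3n_s$ guessing rounds, where $n_s=2^s$. The first $n_s$ recorded values $D_1,\dots,D_{n_s}$ form the pilot sample, and the other $2n_s$ form the test sample. For $\eta\in\{1,1/2,1/4,\dots\}$ put
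$$\lambda_s(\eta)=\frac{n_s}{2^{17}N(\eta)},\qquad\hat\mu_s(\eta)=\frac1{n_s}\sum_{i=1}^{n_s}D_i\,1_{\{|D_i|\le2/\eta\}} .$$
(Truncated means are used for bandits in [4].) Say that $\eta$ *passes* if $\lambda_s(\eta)\ge1$ and $|\hat\mu_s(\eta)|\ge2\eta$.

If no $\eta$ passes, the stage ends. Otherwise select the largest passing $\eta$, and let $M$ be the largest odd integer not exceeding $\lambda_s(\eta)$. Evaluate on the test sample the function $F$ of Lemma 2, with these values, $k=K(\eta)$ and $n=n_s$. Commit to arm 1 with probability $(1+F)/2$, and to arm 2 otherwise. Pull that arm $\lceil n_se^{\lambda_s(\eta)/2}\rceil$ times, and end the stage.

*Step 2: safety.* Let $\Delta>0$ and fix a round $t$. Given that $t$ is a guessing round, the worse arm is pulled with probability $1/2$. The event that $t$ falls in the commitment of stage $s$, with selected value $\eta$, depends only on pilot samples. It is therefore independent of the test sample and the coin of stage $s$. Given this event, Lemma 2(i) and the definition of $K(\eta)$ show that the worse arm is pulled with probability at most $(1+\epsilon)/2$. Summing over $t$, the rule is $\epsilon$-safe at all times.

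*Step 3: the pilot samples.* The bias of $\hat\mu_s(\eta)$ is at most $\eta/2$. Bernstein's inequality gives
$$P\{|\hat\mu_s(\eta)-\mu|>\eta\}\le2e^{-3n_s\eta^2/40}\le2e^{-\lambda_s(\eta)}. \tag{13}$$
Let $\eta_*$ be the grid point in $(|\mu|/6,|\mu|/3]$, and let $N_*=2^{17}N(\eta_*)$. By (12), $N_*\le CN(\Delta)$. For every $s$,
$$P\{\eta_*\text{ does not pass in stage }s\}\le3e^{-n_s/N_*}. \tag{14}$$
This follows from (13) when $n_s\ge N_*$, and is trivial otherwise. We also use the bound $\sum_s2^se^{-2^s/a}\le2a$ for $a>0$, which follows by comparison with an integral.

*Step 4: wrong commitments.* For each $\eta$, the probability that stage $s$ selects $\eta$ and commits to the worse arm is at most $Ce^{-\lambda_s(\eta)}$. For $\eta>|\mu|$ this follows from (13). For $\eta\le|\mu|$ it follows from Lemma 2(ii) and $M>\lambda_s(\eta)-2$, and in this case it holds even conditionally on the selection of $\eta$.

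By (12), commitments with $\eta\ge\eta_*$ therefore contribute in expectation at most
$$C\sum_{\eta\ge\eta_*}\sum_sn_se^{-\lambda_s(\eta)/2}\le C\sum_{\eta\ge\eta_*}N(\eta)\le CN_*$$
pulls of the worse arm. A value $\eta<\eta_*$ is selected only if $\eta_*$ does not pass. Given such a selection, the expected number of wrong pulls in the commitment is at most $Cn_s$. By (14), these commitments also contribute at most $CN_*$.

*Step 5: guessing rounds.* Let $s_0$ be the first stage with $n_s\ge2N_*\log(2+n/N_*)$. If $s\ge s_0$ and $\eta_*$ passes in stage $s$, then that stage has a commitment of length at least
$$n_se^{n_s/(2N_*)}\ge N_*(2+n/N_*)>n,$$
so stage $s+1$ does not begin by time $n$. By (14), the expected number of guessing rounds up to time $n$ is at most
$$6n_{s_0}+\sum_{s\ge s_0}6n_s\cdot3e^{-n_s/N_*}\le CN_*\log(2+n/N_*).$$

Steps 4 and 5 give $R_n(\Theta)\le C\Delta N_*\log(2+n/N_*)$. The function $x\mapsto x\log(2+n/x)$ is increasing and $N_*\le CN(\Delta)$, so the theorem follows. □

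## References

[1] R.R. Bahadur and L.J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Ann. Math. Statist.*, Vol. 27, pp. 1115-1122, 1956.

[2] A. Balsubramani, "Instance-dependent sequential limits as an exact information ledger," arXiv:2610.42133, 2026.

[3] T. Börgers, A.J. Morales, R. Sarin, "Expedient and monotone learning rules," *Econometrica*, Vol. 72, pp. 383-405, 2004.

[4] S. Bubeck, N. Cesa-Bianchi, G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Information Theory*, Vol. 59, pp. 7711-7717, 2013.

[5] I. Daubechies, "Orthonormal bases of compactly supported wavelets," *Comm. Pure Appl. Math.*, Vol. 41, pp. 909-996, 1988.

[6] L. Demanet and A. Townsend, "Stable extrapolation of analytic functions," *Found. Comput. Math.*, Vol. 19, pp. 297-331, 2019.

[7] A. Garivier, P. Ménard, G. Stoltz, "Explore first, exploit next: the true shape of regret in bandit problems," *Math. Oper. Res.*, Vol. 44, pp. 377-399, 2019.

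[8] W. Hoeffding, "Some incomplete and boundedly complete families of distributions," *Ann. Statist.*, Vol. 5, pp. 278-291, 1977.

[9] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman, "A bias-accuracy-privacy trilemma for statistical estimation," arXiv:2301.13334, 2023.

[10] S.R. Kulkarni and G. Lugosi, "Finite-time lower bounds for the two-armed bandit problem," *IEEE Trans. Automatic Control*, Vol. 45, pp. 711-714, 2000.

[11] T.L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Advances in Applied Mathematics*, Vol. 6, pp. 4-22, 1985.

[12] S. Mannor and J.N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *J. Mach. Learn. Res.*, Vol. 5, pp. 623-648, 2004.

[13] A. McCormack, "On the existence of unbiased hypothesis tests: an algebraic approach," arXiv:2506.08259, 2025.

[14] H. Robbins, "Some aspects of the sequential design of experiments," *Bull. Amer. Math. Soc.*, Vol. 58, pp. 527-535, 1952.

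[15] L.N. Trefethen, *Approximation Theory and Approximation Practice*, SIAM, 2013.

[16] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. Roy. Statist. Soc. Ser. B*, Vol. 86, pp. 1-27, 2024.
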